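\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \bf Shortest Profitable Trajectories}

\vspace{5pt}

{\Large \bf in Relative Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a relative optimization problem, a system has to be brought to a relatively
optimal state by moves each of which covers its own expenses. We ask how many
moves are needed when they are chosen in the best possible way. For a utility on
$\R^n$ with Lipschitz gradient and bounded level set, and for sufficiently large
quadratic move costs, the usual descent argument gives $O(\eps^{-1})$ moves for
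accuracy $\eps$. We prove that the exact worst-case order is
$\eps^{-1+1/(2n)}$. If earlier profits may be spent on later moves, the exact
order becomes $\eps^{-1+1/(n+1)}$. We also show that the shortest ascending path
to a point with gradient norm at most $\eta$ has worst-case length of order
$\eta^{-1+1/n}$.
\end{abstract}


\section{Introduction}\label{sc:1}

A system whose state is costly to change cannot simply be placed at a better
state. It has to get there by a sequence of moves, and each move has to be
acceptable when it is made. Konnov \cite{Kon19,Kon20} modelled such situations as
relative optimization problems. At a state $x$ one has a set $D(x)$ of available
states and an estimate $f(x,y)$ of the pure expenses of each move $(x\to y)$. The
dynamic problem of \cite{Kon20} requires a sequence with
\begin{equation}\label{eq:1.1}
x^{k+1}\in D(x^k),\qquad f(x^k,x^{k+1})\le 0,\qquad k=0,1,\ldots,
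\end{equation}
that leads from a given state towards states at which no move gives a positive
profit. A close requirement is the ``worthwhile-to-move'' principle of Attouch
and Soubeyran \cite{AS09}. These works deal with existence and convergence. It is
natural to ask also how short a sequence (\ref{eq:1.1}) can be if it must end at
a state where no move gives a profit above $\eps$.

For smooth utilities and quadratic costs, (\ref{eq:1.1}) is a sufficient ascent
condition, and $\eps$ corresponds to the squared gradient norm. Summing the
profits of gradient steps gives $O(\eps^{-1})$ moves; see e.g. \cite{Nes18}. On
the whole space this exponent is sharp for the gradient method \cite{CGT10}, and
for all first-order methods in high dimension \cite{CDHS20}, in fact from
dimension six on \cite{OPW26}. On a cube of fixed dimension there are faster
search procedures; see \cite{Vav93,BM20,HZ23,OPW26}. However, these results count
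function evaluations. The evaluated points need not satisfy (\ref{eq:1.1}), and
the lower bounds for general methods rest on hiding information. The path length
bounds of \cite{GBR19} concern the gradient method and the gradient flow. In
\cite{MKK26}, the least number of iterations is studied as a minimum-time problem,
with steps restricted by the span of the gradients rather than by their expenses.
The result closest to our question is due to Jarre \cite{Jar13}. For a version of
Nesterov's Chebyshev--Rosenbrock function, he showed that every piecewise linear
descent path needs a number of segments exponential in the dimension. We know of
no earlier bound with exponent less than one for the number of moves
(\ref{eq:1.1}) in any dimension $n\ge2$.

In this paper, we find the exact worst-case order of this number for every fixed
$n$, provided that the initial level set is bounded. It is $\eps^{-1+1/(2n)}$.
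The main point is the upper bound, which says that every smooth utility admits
profitable shortcuts. It follows from an area estimate for the map formed by the
utility and the minimal travel time. The lower bound holds for all sequences
(\ref{eq:1.1}), even those chosen with full knowledge of the problem. We then
relax (\ref{eq:1.1}) to a condition on the accumulated expenses and show that the
exact order drops to $\eps^{-1+1/(n+1)}$.


\section{Problem Formulations and Assumptions}\label{sc:2}

We take the model of \cite{Kon20} with the state space $\R^n$, $n\ge2$, the
Euclidean norm $|\cdot|$, and an initial state $x^0$. For $y\in D(x)$, let
$\varphi(x,y)$ be the utility of $y$ as estimated at $x$, and let $c(x,y)\ge0$ be
the cost of the move. The true utility is $u(x)=\varphi(x,x)$. Set
$$
f(x,y)=u(x)+c(x,y)-\varphi(x,y),\qquad g(x)=\sup_{y\in D(x)}\{-f(x,y)\}.
$$
A finite or infinite sequence $\{x^k\}$ starting at $x^0$ is a {\em feasible
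trajectory} if $x^{k+1}\in D(x^k)$ for all $k$. We call it {\em profitable} if it
satisfies (\ref{eq:1.1}). The two problems posed in \cite{Kon20} can be written as
follows.

\medskip
\noindent{\bf Problem (P1)} {\em Find a state $x^*$ with $g(x^*)\le0$.}

\medskip
\noindent{\bf Problem (P2)} {\em Find a profitable trajectory whose last point,
or each of whose limit points, solves {\bf (P1)}.}
\medskip

A state $x$ with $g(x)\le\eps$ will be called an {\em $\eps$-solution}. Our
subject is the optimal value of the next problem.

\medskip
\noindent{\bf Problem (P3)} {\em Given $\eps>0$, minimize the number of moves
over all profitable trajectories that end at an $\eps$-solution.}
\medskip

We impose two assumptions. Here $B(x,r)$ is the closed ball with center $x$ and
radius $r$.

\medskip
\noindent{\bf (H1)} {\em The function $u$ is differentiable,
$|\nabla u(x)-\nabla u(y)|\le|x-y|$ for all $x,y$, and the set
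$X^0=\{x\ |\ u(x)\ge u(x^0)\}$ has diameter at most $1$.}

\medskip
\noindent{\bf (H2)} {\em There are numbers $r>0$ and $K\ge\kappa>1/2$ such that,
for each $x$, we have $B(x,r)\subseteq D(x)$ and}
$$
\kappa|y-x|^2\le c(x,y)+u(y)-\varphi(x,y)\le K|y-x|^2\quad\forall y\in D(x).
$$

The two unit constants in {\bf (H1)} only fix the units of length and utility. The
left inequality in {\bf (H2)} implies condition (A4$''$) of \cite{Kon20}, which
says that the cost covers the over-estimate of the utility. No continuity of
$\varphi$, $c$ or $D$ is required. Throughout the paper, $C$ denotes positive
constants that depend only on $n,\kappa,K,r$ and may change from line to line.

By {\bf (H2)}, for $y\in D(x)$ we have
\begin{equation}\label{eq:2.1}
u(y)-u(x)-K|y-x|^2\le -f(x,y)\le u(y)-u(x)-\kappa|y-x|^2.
\end{equation}
By {\bf (H1)}, the set $X^0$ is compact and has volume at most $1$. It contains a
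maximizer of $u$, hence $|\nabla u|\le1$ on $X^0$. Next, we combine
(\ref{eq:2.1}) with
$|u(y)-u(x)-\langle\nabla u(x),y-x\rangle|\le|y-x|^2/2$ and obtain
\begin{equation}\label{eq:2.2}
\frac{t}{2}\,|\nabla u(x)|^2\le g(x)\le\frac{|\nabla u(x)|^2}{4\kappa-2}
\quad\mbox{if }\ |\nabla u(x)|\le1,
\end{equation}
where $t=\min\{r,1/(2K+1)\}$. For the left inequality, take $y=x+t\nabla u(x)$.
In particular, the solutions of {\bf (P1)} in $X^0$ are the stationary points of
$u$ in $X^0$.


\section{The Look-Ahead Method and Its Complexity}\label{sc:3}

Let {\bf (H1)} and {\bf (H2)} hold. We first work in continuous time. An
absolutely continuous curve $x:[0,T]\to\R^n$, $T\ge0$, is called {\em admissible}
if
\begin{equation}\label{eq:3.1}
|x'(t)|^2\le\langle\nabla u(x(t)),x'(t)\rangle\quad\mbox{for almost all }t,
\end{equation}
or, equivalently, if
\begin{equation}\label{eq:3.2}
\int_{t_1}^{t_2}|x'(t)|^2dt\le u(x(t_2))-u(x(t_1))\quad\mbox{whenever }t_1\le t_2.
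\end{equation}
We call $T$ the {\em duration} and $u(x(T))-u(x(0))$ the {\em gain} of the curve.
Along an admissible curve, $u$ does not decrease and the speed is at most
$|\nabla u|$. The squared length is at most the product of duration and gain.
Constant curves and pieces of the gradient flow $x'=\nabla u(x)$ are admissible,
and so are concatenations of admissible curves. The velocities in (\ref{eq:3.1})
fill the ball with diameter $[0,\nabla u(x)]$, as in the navigation description
of Kropina metrics \cite{YS14}.

The method below searches for a steep point that can be reached quickly, and then
repeats the search on a doubled scale. It follows the gradient only when the
search fails.

\medskip
\noindent{\bf Method (LAM).} Take a point of $X^0$ and a number $\eta\in(0,1]$.
Set $A=10^4$ and
$$
w_0=\eta^{1/n},\quad T=w_0^2/\eta^2=w_0^{2-2n},\quad w_i=2^iw_0,\quad
S_i=8^{-i}T+1.
$$
Repeat the following {\em round}, starting it with $i=0$ and with $p^0$ equal to
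the current point.

{\em Search.} Suppose some admissible curve from $p^i$, of duration at most $AS_i$
and gain at most $w_i^2$, contains a point where $|\nabla u|\ge8w_i$. Then follow
it to the first such point, call this point $p^{i+1}$, increase $i$ by one, and
search again.

{\em Ascent.} If there is no such curve, follow the gradient flow from $p^i$ until
$|\nabla u|\le\eta$ or $u=u(p^i)+w_i^2$. In the first case, stop the method.
Otherwise the round is {\em complete}.
\medskip

To bound the number of rounds we need two lemmas. By a triangle we mean the
convex hull of three points, which may be degenerate.

\begin{lemma}\label{lm:3.1}
Let $H\ge1$ and let $\theta:\R^n\to[0,H]$ be locally Lipschitz. Suppose that
$\theta(x+tv)\le\theta(x)+t$ for all sufficiently small $t>0$ whenever
$|v|^2\le\langle\nabla u(x),v\rangle$. Put $F=(u,\theta):\R^n\to\R^2$. If $\Delta$
is a triangle of diameter at most $s$, and $|\nabla u|\le G$ on $\Delta$ with
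$G\ge s$, then
$$
\mathrm{area}\,F(\Delta)\le3\sqrt{HGs^3}.
$$
\end{lemma}
{\bf Proof.} The image of a segment has zero area, so let $\Delta$ be
non-degenerate. Denote by $\xi$ and $\omega$ the gradients of the restrictions of
$u$ and $\theta$ to the plane of $\Delta$. The second exists almost everywhere in
this plane by Rademacher's theorem. If $\omega\ne0$, the vector
$v=(\xi+|\xi|\omega/|\omega|)/2$ satisfies
$|v|^2=\langle\xi,v\rangle=\langle\nabla u,v\rangle$. Hence
$\langle\omega,v\rangle\le1$, that is,
$$
|\xi||\omega|+\langle\xi,\omega\rangle\le2.
$$
This also holds if $\omega=0$. For the Jacobian $J$ of $F$ on $\Delta$ we get
$$
J^2=\big(|\xi||\omega|+\langle\xi,\omega\rangle\big)
\big(|\xi||\omega|-\langle\xi,\omega\rangle\big)\le4\big(1-\langle\xi,\omega\rangle\big).
$$
The field $\xi$ is Lipschitz with $|\mathrm{div}\,\xi|\le2$. The triangle has area
at most $s^2/2$ and perimeter at most $3s$. With $\nu$ denoting the outer normal,
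integration by parts gives
$$
-\int_\Delta\langle\xi,\omega\rangle=\int_\Delta\theta\,\mathrm{div}\,\xi
-\int_{\partial\Delta}\theta\langle\xi,\nu\rangle\le H(s^2+3sG)\le4HsG.
$$
Thus $\int_\Delta J^2\le18HsG$ and $(\int_\Delta|J|)^2\le9HGs^3$. It remains to
use the area formula, by which $\mathrm{area}\,F(\Delta)\le\int_\Delta|J|$. \QED

The next lemma describes what a failed search implies. The layer between two
utility levels is then either thick on every crossing path or large in volume.
The proof uses two classical devices: dyadic refinement of a curve, as in Young's
integral \cite{You36}, and deformation of a loop onto a grid, as in \cite{FF60}.

\begin{lemma}\label{lm:3.2}
Let $w>0$, $S\ge1$, and let $\alpha$ be an admissible curve from $p$ to $p'$ of
duration at most $S$, where $u(p)=a$ and $u(p')=a+w^2$. Suppose that
$|\nabla u|\le8w$ on all admissible curves from $p$ of duration at most $AS$ and
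gain at most $w^2$. Put $W=\{x\ |\ a<u(x)<a+w^2\}$. Then at least one of the
following holds:
\begin{enumerate}
\item[{\rm(a)}] every continuous path from $p$ to $p'$ contains a point $y$ such
that $B(y,w/100)\subset W$;
\item[{\rm(b)}] $\mathrm{vol}\,W\ge C^{-1}\sqrt S\,w^n$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Set $s=w/100$ and $I=[a+w^2/3,\,a+2w^2/3]$. Let $Z$ be the set of
points $z$ with $u(z)\in I$ that can be reached from $p$ by an admissible curve of
duration at most $AS$. We have $|\nabla u|\le8w$ on $Z$, and $9w\cdot3s<w^2/3$.
Hence
\begin{equation}\label{eq:3.3}
\mathrm{dist}(x,Z)\le3s\quad\Longrightarrow\quad|\nabla u(x)|\le9w\ \mbox{ and }\ x\in W.
\end{equation}
Suppose (a) fails for a path $\beta$. By (\ref{eq:3.3}), all points of $\beta$ are
at distance greater than $2s$ from $Z$. We derive (b) in four steps.

\textit{Step 1: A regularized travel time.}\\
For $\lambda\in(0,1]$, add $\lambda^2$ to the right-hand side of (\ref{eq:3.1}),
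and let $\tau(x)$ be the infimum of the durations of the resulting curves from $p$
to $x$. On each bounded set all sufficiently small velocities are now allowed, so
$\tau$ is finite and locally Lipschitz. If $|v|^2\le\langle\nabla u(x),v\rangle$,
the motion $x+tv$ is allowed for small $t$. Therefore Lemma \ref{lm:3.1} applies
to
$$
\theta=\min\{\tau,AS\},\qquad H=AS,\qquad F=(u,\theta).
$$
Put $Z_\lambda=\{x\ |\ u(x)\in I,\ \theta(x)<AS\}$. We claim that, for $\lambda$
small enough, all points of $Z_\lambda$ are within distance $s$ of $Z$.

Otherwise there are relaxed curves from $p$, with $\lambda\to0$, whose endpoints
have utility in $I$ and are farther than $s$ from $Z$. By resting at the endpoint
we make all their durations equal to $AS$. Their speeds are at most
$|\nabla u(p)|+|x-p|+1$, so they are equi-Lipschitz by Gronwall's inequality. A
subsequence converges uniformly. The limit satisfies (\ref{eq:3.2}) by weak lower
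semicontinuity of the integral. Its endpoint thus belongs to $Z$, a contradiction.

We fix such a $\lambda$. Then $\beta$ stays farther than $s$ from $Z_\lambda$.

\textit{Step 2: A loop whose image surrounds a rectangle.}\\
The length of $\alpha$ is at most $w\sqrt S$. Cut $\alpha$ into $M\le401\sqrt S$
arcs of length at most $s/4$. Bisect each arc by length repeatedly, and let
$\hat\alpha$ be the polygon through all the division points. Since $\theta\le S$
on $\alpha$, finitely many bisections ensure that $\theta\le2S$ on $\hat\alpha$.
Let $\hat\beta$ be a polygon from $p$ to $p'$, inscribed in $\beta$, with edges of
length at most $s/4$. It misses $Z_\lambda$, so $\theta=AS$ at all its points with
$u\in I$.

Let $\Gamma$ be the loop formed by $\hat\alpha$ and the reversed $\hat\beta$. Take
any point $(b,t)$ of the open rectangle
$$
Q=\mathrm{int}\,I\times(2S,AS).
$$
Both $F(\hat\alpha)$ and $F(\hat\beta)$ run from the left of the vertical line
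through $(b,t)$ to its right. The first meets this line only below $(b,t)$, and
the second only above it. Hence $F(\Gamma)$ has winding number $\pm1$ about
$(b,t)$. Consequently, $Q\subseteq F(Y)$ for every set $Y$ in which $\Gamma$ is
contractible.

\textit{Step 3: Contracting the loop within a union of triangles.}\\
Let $\Lambda$ be the lattice $\mu\mathbb{Z}^n$ with $\mu=s/(4\sqrt n)$. Each point
$y$ is within $s/8$ of a lattice point, which we denote by $\bar y$. Let
$\Gamma_0$ be the loop obtained from $\Gamma$ by replacing $\hat\alpha$ with the
$M$ chords of the original arcs. We use three families of triangles:
\begin{enumerate}
\item[(i)] for each bisected piece of $\alpha$, the triangle spanned by its
endpoints and its bisection point;
\item[(ii)] for each edge $[y,z]$ of $\Gamma_0$, the triangles $yz\bar z$ and
$y\bar y\bar z$;
\item[(iii)] all triangles of diameter at most $s$ with vertices in $\Lambda$.
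\end{enumerate}
All of them have diameter at most $s$. Family (i) deforms $\Gamma$ into
$\Gamma_0$. Family (ii) deforms $\Gamma_0$ into a polygon with lattice vertices
and edges of length at most $s/2$. A fan of triangles (iii) deforms each such edge
into a coordinatewise monotone path along the edges of the grid. The resulting
loop is contractible in the union of the two-dimensional faces of the grid, since
this union is simply connected. These faces are also covered by family (iii).

By Step 2 and the inclusion $F^{-1}(Q)\subseteq Z_\lambda$, the rectangle $Q$ is
covered by the images of those triangles (i)--(iii) that meet $Z_\lambda$.

\textit{Step 4: Comparison of areas.}\\
A triangle that meets $Z_\lambda$ lies within $2s$ of $Z$, so $|\nabla u|\le9w$ on
it. By Lemma \ref{lm:3.1}, its image has area at most
$$
\sigma=3\sqrt{AS\cdot9w\cdot s^3}=0.9\sqrt S\,w^2.
$$
If its diameter is at most $2^{-j}s$, the bound improves to $2^{-3j/2}\sigma$. At
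bisection depth $j$, each of the $M$ arcs gives $2^j$ triangles of diameter at
most $2^{-j}s$. So family (i) contributes at most
$M\sigma\sum_{j\ge0}2^{-j/2}\le4M\sigma$. Triangles with a vertex on $\beta$ miss
$Z_\lambda$, so family (ii) contributes at most $2M\sigma$. If $N$ triangles of
family (iii) meet $Z_\lambda$, we obtain
$$
(A-2)Sw^2/3\le(6M+N)\sigma\le0.9\,(2406\sqrt S+N)\sqrt S\,w^2.
$$
As $A=10^4$, this gives $N\ge\sqrt S$.

A lattice point is a vertex of at most $C$ triangles (iii). Hence at least
$\sqrt S/C$ lattice points lie within $2s$ of $Z$. The cubes of side $\mu$ centered
at these points do not overlap, and they lie in $W$ by (\ref{eq:3.3}). This
proves (b). \QED

We can now establish the main result.

\begin{theorem}\label{thm:3.1}
Under {\bf (H1)} and {\bf (H2)}, Problem {\bf (P2)} has a solution $\{x^k\}$ with
the following property. For every $\eps\in(0,1]$ there is an index $k$ such that
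$g(x^k)\le\eps$,
$$
k\le C\eps^{-1+\frac1{2n}},\quad\mbox{and}\quad
\sum_{j<k}|x^{j+1}-x^j|\le C\eps^{-\frac12+\frac1{2n}}.
$$
\end{theorem}
{\bf Proof.} The first three steps concern one run of (LAM). The curve it traces
is admissible and therefore stays in $X^0$.

\textit{Step 1: Each round is finite, and its ascent lasts at most $S_i$, where
$i$ is the last index of the round.}\\
Since $|\nabla u|\le1$ on $X^0$, the search with index $j$ can succeed only if
$8w_j\le1$. So the last index $i$ is finite and $w_i\le1$. If $i=0$, the utility
grows at a rate of at least $\eta^2$ during the ascent, which thus lasts at most
$T\le S_0$. If $i\ge1$, then $|\nabla u(p^i)|\ge4w_i$. By {\bf (H1)}, along the
gradient flow we have
$$
|\nabla u(x(t))|\ge4w_ie^{-t}>w_i\ge\eta\quad\mbox{for }t\le1.
$$
In this case the round is complete and its ascent lasts at most $1\le S_i$.

\textit{Step 2: Each round has duration at most $Cw_0^{2-2n}$ and length at most
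$Cw_0^{2-n}$.}\\
We have $i+1\le2^i\le1/w_0\le T$. Hence the duration is at most
$(A+1)\sum_{j\le i}S_j\le CT$. The length is at most
$$
C\sum_{j\le i}\sqrt{S_j}\,w_j\le C\sum_{j\le i}\big(2^{-j/2}\sqrt T\,w_0+w_j\big)
\le C(w_0^{2-n}+1)\le Cw_0^{2-n}.
$$
We also note that $|\nabla u|\le8w_i$ along the whole round. Indeed, a search curve
with index $j<i$ either has zero duration or satisfies $|\nabla u|\le8w_j$, and
the ascent is one of the curves examined in the failed search.

\textit{Step 3: There are at most $C/w_0$ complete rounds.}\\
Let $x$ be the starting point of the run and let $\tilde x$ be the point reached
after any finite number of complete rounds. Lemma \ref{lm:3.2} applies to the
ascent $\alpha$ of each of these rounds, with $w=w_i$ and $S=S_i$. The
corresponding layers $W$ are disjoint subsets of $X^0$.

If (b) holds for a round, then, since $n\ge2$,
$$
C\,\mathrm{vol}\,W\ge8^{-i/2}\sqrt T\,2^{ni}w_0^n\ge w_0.
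$$
There are thus at most $C/w_0$ such rounds.

Suppose (a) holds for a round whose ascent goes from $p$ to $p'$. Consider the
path that runs backwards along the traced curve from $p$ to $x$, then along the
segment $[x,\tilde x]$, and then backwards along the traced curve from $\tilde x$
to $p'$. We have $u\le u(p)$ on its first part and $u\ge u(p')$ on its last part.
So the point $y$ from (a) lies on the segment. As $x,\tilde x\notin W$, the segment
meets $W$ in a set of length at least $w_i/50\ge w_0/50$. But $|x-\tilde x|\le1$,
hence there are at most $50/w_0$ such rounds.

\textit{Step 4: Construction of the trajectory.}\\
By Steps 1--3, a run of (LAM) stops at a point where $|\nabla u|\le\eta$. Its
duration and length are at most
\begin{equation}\label{eq:3.4}
Cw_0^{1-2n}=C\eta^{-2+1/n}\quad\mbox{and}\quad Cw_0^{1-n}=C\eta^{-1+1/n},
\end{equation}
respectively. A round with last index $i\ge1$ gains at least $w_i^2$. Therefore, if
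$b$ is the gain of the run, then $|\nabla u|\le8\max\{\eta^{1/n},\sqrt b\}$ along
the whole run.

Starting from $x^0$, we make consecutive runs with $\eta_l=2^{-l}$,
$l=0,1,\ldots$\,. Their gains tend to zero because $u$ is bounded above. We sample
each run, including both its ends, at time intervals of at most
$t_0=\min\{r,1/K\}$. This gives an infinite sequence $\{x^k\}\subset X^0$, possibly
with repetitions. Since the speed is at most $1$, we have $|x^{k+1}-x^k|\le r$.
From (\ref{eq:3.2}) we get
$$
u(x^{k+1})-u(x^k)\ge|x^{k+1}-x^k|^2/t_0\ge K|x^{k+1}-x^k|^2.
$$
By (\ref{eq:2.1}), the trajectory is profitable. It is bounded and
$\nabla u(x^k)\to0$, so all its limit points solve {\bf (P1)} by (\ref{eq:2.2}).

Given $\eps$, take the least $l$ with $\eta_l^2\le(4\kappa-2)\eps$. The end of run
$l$ is an $\eps$-solution, and $2^l\le C\eps^{-1/2}$. Summing the geometric
progressions (\ref{eq:3.4}) over the runs $0,\ldots,l$ gives both bounds. \QED


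\section{Sharpness of the Bounds}\label{sc:4}

We need a change of variables that turns a short channel into a long one. It is a
trigonometric analogue of the chaining of coordinates in the Chebyshev--Rosenbrock
function; cf. \cite{Jar13}. For $d\ge1$, let $e_1,\ldots,e_d$ be the coordinate
vectors of $\R^d$ and set
$$
P_d=[-1/2,1/2]^{d-1}\times[-2,2].
$$

\begin{lemma}\label{lm:4.1}
Let $1\le d\le n$. For each $m\ge30$ there is a $C^\infty$ diffeomorphism $\Psi$ of
$\R^d$, equal to the identity outside a compact set independent of $m$, such that
$$
\|\Psi'\|\le Cm,\qquad\|\Psi''\|\le Cm^2,\qquad\|(\Psi^{-1})'\|\le Cm^{d-1},
$$
and $\Psi^{-1}(P_d)\subseteq[-2,2]^d$. Moreover, if the last coordinate of a
continuous path in $P_d$ changes by at least $1$, then the preimage of this path
under $\Psi$ has length at least $(m/4)^{d-1}$.
\end{lemma}
{\bf Proof.} Fix a smooth compactly supported function $\chi$ with $\chi=1$ on
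$[-2,2]^d$ and $|\nabla\chi|\le1/2$. Define
$$
\Psi_i(x)=x-\chi(x)\sin(mx_{i+1})e_i,\qquad\Psi=\Psi_{d-1}\circ\dots\circ\Psi_1,
$$
where $\Psi$ is the identity if $d=1$. The map $\Psi_i$ changes only the $i$-th
coordinate, and the derivative of this coordinate in $x_i$ is at least $1/2$. So
$\Psi_i$ is a diffeomorphism with $\|(\Psi_i^{-1})'\|\le Cm$, which gives the third
bound. When $\Psi_i$ is applied, the coordinate $x_{i+1}$ has not yet been changed.
Hence $\Psi(x)$ is a fixed smooth function of $x,\sin mx_2,\ldots,\sin mx_d$, which
gives the first two bounds. For $y\in P_d$, the point $x=\Psi^{-1}(y)$ is given by
$$
x_d=y_d,\qquad x_i=y_i+\sin(mx_{i+1}),\quad i<d,
$$
since this point and its successive images under $\Psi_1,\ldots,\Psi_{d-1}$ lie in
$[-2,2]^d$.

Now consider the preimage of a path in $P_d$. Suppose $x_{i+1}$ changes by at least
$1$ over some time interval. This interval contains at least $m/\pi-2\ge m/4$
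non-overlapping subintervals over which $\sin(mx_{i+1})$ changes by $2$. Over each
of them $x_i$ changes by at least $1$, because $|y_i|\le1/2$. Applying this for
$i=d-1,\ldots,1$ proves the length bound. \QED

\begin{theorem}\label{thm:4.1}
For every sufficiently small $\eps>0$ there are $u\in C^\infty(\R^n)$ and $x^0$
that satisfy {\bf (H1)} and have the following property. For any $\varphi$, $c$ and
$D$ satisfying {\bf (H2)} with this utility, every profitable trajectory with
$g(x^k)\le\eps$ obeys
$$
k\ge C^{-1}\eps^{-1+\frac1{2n}}\quad\mbox{and}\quad
\sum_{j<k}|x^{j+1}-x^j|\ge C^{-1}\eps^{-\frac12+\frac1{2n}}.
$$
\end{theorem}
{\bf Proof.} We build many nested shells, each containing a narrow valley followed
by a narrow ridge. An ascending path must either follow the valley or, having
climbed out of it, follow the ridge.

\textit{Step 1: A model function.}\\
Put $d=n-1$ and identify the unit sphere $\Sigma\subset\R^n$ with
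$\R^d\cup\{\infty\}$ by stereographic projection. Let
$$
h(y)=5\,\frac{|y|^2-1}{|y|^2+1}.
$$
This is five times the height function on $\Sigma$, and $h(y)<3$ if and only if
$|y|<2$. Let $U$ be a rotation of $\Sigma$ that exchanges the poles, so that
$h\circ U=-h$. For $z\in[0,1]$ define
$$
R_zy=4\big(y-(2z-1)e_d\big),\qquad R_{z+2}=U\circ R_z.
$$
These are orientation-preserving M\"obius transformations of $\Sigma$. Such
transformations form a connected Lie group, so we can extend $z\mapsto R_z$ to a
smooth $4$-periodic family. Set
$$
\Phi(y,z)=z+h(R_zy),\qquad(y,z)\in\Sigma\times\R.
$$
This is the composition of the function $z+h(y)$ with a diffeomorphism of
$\Sigma\times\R$, hence it has no critical points. By periodicity and compactness,
\begin{equation}\label{eq:4.1}
|\nabla_y\Phi|+|\partial_z\Phi|\ge1/C,
\end{equation}
where $\nabla_y$ is the gradient on the sphere.

\textit{Step 2: Suppose $\Phi$ does not decrease along a continuous path on which
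$z$ goes from $4j$ to $4j+4$, $j\in\mathbb{Z}$. Then on some subpath $y$ stays in
$P_d$ and $y_d$ changes by at least $1$.}\\
We may take $j=0$. Choose a subpath on which $z$ goes from $0$ to $1$ within
$[0,1]$, and a later one on which $z$ goes from $2$ to $3$ within $[2,3]$. If
$h(R_zy)<3$ throughout the first subpath, then $|y-(2z-1)e_d|<1/2$ on it, and this
subpath is as required. Otherwise $\Phi\ge3$ at one of its points. Then
$h(R_zy)=\Phi-z\ge0$ throughout the second subpath, that is, $h(R_{z-2}y)\le0$.
Hence $|y-(2z-5)e_d|<1/2$ there, and the second subpath is as required.

\textit{Step 3: The utility.}\\
Take $m\ge30$ and the map $\Psi$ of Lemma \ref{lm:4.1}. We regard $\Psi$ as a
diffeomorphism of $\Sigma$. The derivative bounds persist, because $\Psi$ is the
identity outside a fixed compact subset of $\R^d$. Fix a smooth function
$\zeta:(0,\infty)\to[0,1]$ with compact support and $\zeta=1$ on $[1/2,2]$. Put
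$$
z(x)=m(1-|x|^2),\qquad y(x)=\Psi(x/|x|),
$$
$$
v(x)=m^{-2}\big[z(x)+\zeta(|x|)\,h(R_{z(x)}y(x))\big],
$$
where the second term is zero near the origin. Then $v\in C^\infty(\R^n)$ and
$\|v''\|\le C$. On the shell $V=\{1/2\le|x|\le2\}$ we have
$v=m^{-2}\Phi(y(x),z(x))$. There the radial derivative of $v$ has absolute value
at least $m^{-1}|\partial_z\Phi|$, and the tangential gradient has norm at least
$m^{-2}m^{1-d}|\nabla_y\Phi|/C$. So (\ref{eq:4.1}) gives
\begin{equation}\label{eq:4.2}
|\nabla v|\ge m^{-n}/C\quad\mbox{on }V.
\end{equation}
Fix a unit vector $e$. Since $|v(x)-(1-|x|^2)/m|\le5/m^2$, we have
$$
\{v\ge v(e)\}\subseteq B(0,2),\qquad\max v-v(e)\le2/m.
$$
Therefore $u(x)=\gamma v(4x)$ and $x^0=e/4$ satisfy {\bf (H1)} for a small constant
$\gamma>0$ independent of $m$. By (\ref{eq:2.2}) and (\ref{eq:4.2}), we can choose
$m=\eps^{-1/(2n)}/C$ so that every $\eps$-solution $x\in X^0$ has $|4x|<1/2$. For
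small $\eps$ we have $m\ge30$.

\textit{Step 4: Counting the moves.}\\
Take a profitable trajectory with $g(x^k)\le\eps$ and put $s_j=|x^{j+1}-x^j|$. By
(\ref{eq:2.1}), $u(x^{j+1})-u(x^j)\ge\kappa s_j^2$. Hence the trajectory lies in
$X^0$ and $\sum s_j^2\le C/m$. The function $\psi(t)=u(x^j+t(x^{j+1}-x^j))$ has an
$s_j^2$-Lipschitz derivative, so on $[0,1]$
$$
\psi'(t)\ge\psi(1)-\psi(0)-s_j^2/2\ge0.
$$
Thus $v$ does not decrease along the polygon with vertices $4x^0,\ldots,4x^k$.

Until this polygon first reaches the sphere $|x|=1/2$, it stays in $V$, and $z(x)$
goes from $0$ to $3m/4$. So it contains at least $m/8$ non-overlapping parts to
which Step 2 applies. By Lemma \ref{lm:4.1}, the radial projection of each part
contains a path in the chart $[-2,2]^d$ of length at least $(m/4)^{n-2}$. The
radial projection is Lipschitz on $V$, and on this cube the spherical and
Euclidean metrics are equivalent. It follows that
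$$
\sum_{j<k}s_j\ge m^{n-1}/C,\qquad
k\ge\Big(\sum_{j<k}s_j\Big)^2\Big/\sum_{j<k}s_j^2\ge m^{2n-1}/C.
$$
Substituting the value of $m$ gives the assertion. \QED

\begin{remark}\label{rm:4.1}
The length bounds do not involve the move costs. By (\ref{eq:3.4}), under
{\bf (H1)} there is a path of length at most $C\eta^{-1+1/n}$ from $x^0$ to a point
with $|\nabla u|\le\eta$, along which $u$ does not decrease. The length estimate in
Step 4 above applies to every continuous path along which $u$ does not decrease.
With $m=\eta^{-1/n}/C$ it shows that the order $\eta^{-1+1/n}$ is exact.
\end{remark}


\section{A Modification and Discussion of Conditions}\label{sc:5}

It is noted in \cite{Kon20} that a profitable trajectory satisfies
\begin{equation}\label{eq:5.1}
\sum_{j<k}f(x^j,x^{j+1})\le0\quad\mbox{for every }k.
\end{equation}
We call a feasible trajectory {\em self-financing} if (\ref{eq:5.1}) holds. Such a
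system never needs outside funds, but it may spend its savings on an unprofitable
move. This freedom changes the exponent for every $n\ge2$.

\begin{theorem}\label{thm:5.1}
{\rm(i)} Under {\bf (H1)} and {\bf (H2)}, for each $\eps\in(0,1]$ some
self-financing trajectory reaches an $\eps$-solution in at most
$C\eps^{-1+1/(n+1)}$ moves.

{\rm(ii)} For every sufficiently small $\eps$ there are $u\in C^\infty(\R^n)$ and
$x^0$ satisfying {\bf (H1)} such that, for any $\varphi$, $c$ and $D$ satisfying
{\bf (H2)} with this utility, each self-financing trajectory needs at least
$C^{-1}\eps^{-1+1/(n+1)}$ moves to reach an $\eps$-solution.
\end{theorem}
{\bf Proof.} (i) We balance a descent phase against the size of a net, in the
spirit of \cite{Vav93}. Put $w=\eps^{1/(2n+2)}$, so that
$w^2/\eps=w^{-2n}=\eps^{-1+1/(n+1)}$. First make $\lceil C_1w^{-2n}\rceil$ moves
with $f<-\eps$, where $C_1$ will be chosen below. If at some state no such move
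exists, this state is an $\eps$-solution. Otherwise we arrive at a state
$\hat x\in X^0$ with savings of at least $C_1w^2$.

Let $\Omega$ be the connected component of $\{u\ge u(\hat x)\}$ containing
$\hat x$, and let $x^*$ maximize $u$ on this compact set. Then $\nabla u(x^*)=0$,
so $x^*$ solves {\bf (P1)}. The set $\Omega$ is connected and is covered by at most
$Cw^{-n}$ open balls of radius $w$ centered in $\Omega$. Hence $\hat x$ is joined
to $x^*$ by a polygon with vertices in $\Omega$ and at most $Cw^{-n}$ edges, each of
length at most $2w$. By {\bf (H1)}, on any segment $[x,y]$ we have
\begin{equation}\label{eq:5.2}
u\ge\min\{u(x),u(y)\}-|x-y|^2/8.
\end{equation}
So $u\ge u(\hat x)-w^2/2$ on the polygon.

Traverse each edge in $\lceil w^{-n}+2/r\rceil$ equal moves. These moves are
feasible, their number is at most $Cw^{-2n}$, and the sum of their squared lengths
is at most $Cw^2$. By (\ref{eq:2.1}), the expenses of any initial part of this
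phase are at most $w^2/2+KCw^2$. The savings cover them if $C_1$ is large enough.

(ii) Take $\Psi$ from Lemma \ref{lm:4.1} with $d=n$ and put
$$
q(y)=y_n^2+16\sum_{i<n}y_i^2,\qquad y(x)=\Psi(4\sqrt n\,x),\qquad
u(x)=-\gamma m^{-2}q(y(x)).
$$
Define $x^0$ by $y(x^0)=\frac32e_n$. Since $\{q\le4\}\subseteq P_n$, assumption
{\bf (H1)} holds for a small constant $\gamma>0$ independent of $m$. Wherever
$|y(x)|\ge1/2$ we have $|\nabla u(x)|\ge m^{-n-1}/C$. By (\ref{eq:2.2}), we can
choose $m=\eps^{-1/(2n+2)}/C$ so that $|y(x)|<1/2$ for all $\eps$-solutions in
$X^0$.

Take a self-financing trajectory with $g(x^k)\le\eps$ and put
$s_j=|x^{j+1}-x^j|$. By (\ref{eq:2.1}) and (\ref{eq:5.1}), for all $l\le k$,
$$
\kappa\sum_{j<l}s_j^2\le u(x^l)-u(x^0)\le|u(x^0)|\le Cm^{-2}.
$$
Thus the trajectory lies in $X^0$, and (\ref{eq:5.2}) gives
$u\ge\frac54u(x^0)$ on the polygon with vertices $x^0,\ldots,x^k$. There
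$q(y(x))\le45/16<4$, so $y(x)$ stays in $P_n$, while its last coordinate changes by
at least $1$. Lemma \ref{lm:4.1} yields $\sum s_j\ge m^{n-1}/C$. Hence
$k\ge(\sum s_j)^2/\sum s_j^2\ge m^{2n}/C$. \QED

The bound on the diameter in {\bf (H1)} cannot be replaced with a bound on the
range of the utility.

\begin{example}\label{ex:5.1}
{\em Let $u(x)=\sin(\eta x_1)$ with $0<\eta\le1$, let $x^0=0$, and let {\bf (H2)}
hold. By (\ref{eq:2.1}), each profitable move has length at most $\eta/\kappa$. By
(\ref{eq:2.2}), for $\eps=\eta^2/C$ there are no $\eps$-solutions with
$|x_1|\le1/\eta$. So at least $\kappa\eta^{-2}$ moves are needed, which is of order
$\eps^{-1}$.}
\end{example}

\begin{remark}\label{rm:5.1}
The search in (LAM) examines the utility beyond the current set $D(x)$. Our
theorems therefore determine how many moves are unavoidable, not how much
computation is needed to plan them. We do not claim that a rule using only the
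information at the current state attains the upper bounds. The lower bounds apply
to every rule. In particular, Theorem \ref{thm:4.1} applies to any implementation
of the threshold descent method of \cite{Kon20}.
\end{remark}


\section{Examples of Models}\label{sc:6}

We state two instances in their original units. Let $u$ have an $L$-Lipschitz
gradient and let $X^0$ have diameter at most $R$. Measuring lengths in units of
$R$, and utilities and costs in units of $LR^2$, we obtain {\bf (H1)}. The accuracy
$\eps$ then becomes $\eps/(LR^2)$, which we take to be small.

\begin{example}\label{ex:6.1} {\bf (Quadratic adjustment costs).}
{\em Let $x$ describe the activity levels of a firm and let $u(x)$ be its profit.
Suppose the estimates are exact and the adjustment costs are quadratic:
$$
\varphi(x,y)=u(y),\qquad c(x,y)=\rho L|y-x|^2,\qquad D(x)=\R^n,
$$
with a fixed $\rho>1/2$. Then {\bf (H2)} holds with $\kappa=K=\rho$. The most
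profitable move is a proximal point step, and the profitable trajectories are
exactly the sequences with
$$
u(x^{k+1})-u(x^k)\ge\rho L|x^{k+1}-x^k|^2.
$$
In the worst case, the best adjustment plan has of order
$(LR^2/\eps)^{1-1/(2n)}$ stages. By (\ref{eq:2.2}), the same statement for the
target $|\nabla u|\le\eta$ has the order $(LR/\eta)^{2-1/n}$.}
\end{example}

\begin{example}\label{ex:6.2} {\bf (Approval by marginal profits).}
{\em Suppose instead that each change has to be justified by the current marginal
profits:
$$
\varphi(x,y)=u(x)+\langle\nabla u(x),y-x\rangle,\qquad c(x,y)=\rho L|y-x|^2,
$$
with $D(x)=B(x,rR)$ and fixed $r>0$, $\rho>1$. Both over-estimates and
under-estimates may now occur, and {\bf (H2)} holds with $\kappa=\rho-1/2$ and
$K=\rho+1/2$. For two activities, the worst-case number of stages has the order
$(LR^2/\eps)^{3/4}$ if each stage is approved separately. It has the order
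$(LR^2/\eps)^{2/3}$ if the estimated profits may be carried over.}
\end{example}


\section{Conclusions}

For smooth utilities with a bounded level set in $\R^n$ and move costs as in
{\bf (H2)}, the shortest profitable trajectory to an $\eps$-solution has of order
$\eps^{-1+1/(2n)}$ moves in the worst case. One trajectory solving {\bf (P2)}
attains the upper bound for all accuracies at once. When only the accumulated
expenses are constrained, the exact order is $\eps^{-1+1/(n+1)}$. Hence, for
$n\ge2$, requiring each move to pay for itself raises the worst-case number of
moves by a power of $1/\eps$. Constrained state sets and utilities with bounded
higher derivatives are not treated here.


\end{document}
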